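# A Phase Transition in Uniformly Efficient Simulation for Exponential Integrals of Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xu constructed a single change of measure that estimates the tail of the supremum of a Gaussian field with polynomial relative variance, for all Hölder mean and variance functions at once. They suggested that the same could be done for exponential integrals. We show that in general it cannot, and we determine exactly when it can. For fields of Matérn type, of any smoothness and in any dimension, we find the order of the logarithm of the minimax relative second moment. The variance is polynomial in the level $b$ on one side of an explicit boundary and stretched exponential on the other. For the Ornstein–Uhlenbeck process with Lipschitz coefficients it is $\exp\{\Theta(b^{1/5})\}$. The lower bound holds for every change of measure and also applies to the sample size. The upper bound is attained by a finite Gaussian mixture.

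## 1. Introduction

Let $\{f(t):t\in T\}$ be a continuous, centered Gaussian random field of unit variance on $T=[0,1]^d$. For a pair of functions $\theta=(\sigma,\mu)$, we study the tail probability
$$
w_\theta(b)=P\Big(\int_T e^{\sigma(t)f(t)+\mu(t)}\,dt>e^b\Big),\qquad b\to\infty .
$$
The pair $\theta$ is only known to lie in a given class. We ask how well one importance sample, drawn before $\theta$ is specified, can serve the whole class.

Such integrals describe the total intensity of a log-Gaussian Cox process, the value of a large portfolio and the average underlying an Asian option. For smooth fields, their tails were approximated in [15], and a polynomial-time estimator was built in [16]. An asymptotically efficient estimator for Hölder continuous fields was given in [17]. These estimators are designed for one given $\theta$, as are those for suprema in [1, 13].

Uniform efficiency over a family of events was studied for sums of independent variables in [12]. For finitely many events, the minimax sampling density is characterized in [4]. Our starting point is the work of Li and Xu [14]. For the events $\{\sup_T(\sigma f+\mu)>b\}$, they found one change of measure whose relative variance is polynomial in $b$, uniformly over Hölder continuous $\sigma$ and $\mu$. Their Remark 2 suggests, without proof, that the criterion and the method extend to exponential integrals.

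The two problems turn out to be different. A large supremum is produced by raising the field at one point, so the sampler only has to guess a location and a height. A large integral is produced by raising the field according to a profile. The profile depends on the fine structure of $\sigma$ and $\mu$, and the sampler has to guess it too. We obtain three results.

* We determine the logarithm of the minimax relative second moment up to constant factors (Theorem 1). This gives a necessary and sufficient condition for uniform polynomial efficiency. The condition fails for the Ornstein–Uhlenbeck process with Lipschitz $\sigma$ and $\mu$, which satisfies all the assumptions of [14].
* When the condition fails, every change of measure needs a stretched exponential number of samples. With fewer, it grossly underestimates some $w_\theta(b)$ with high probability (Theorem 2).
* We construct a change of measure that attains the optimal order (Theorem 3). Its guarantee covers arbitrary classes of bounded measurable coefficients and arbitrary integrating measures. In the polynomial regime it gives a fully polynomial approximation scheme.

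The proofs borrow several ideas. Mixtures over dominating points go back to [19], and fixed-point iterations for the optimal drift appear in [11]. Covering the gradients of a functional is the method of nonlinear large deviations [5, 9]. Our second-moment estimate is related to the bounds for Gaussian universal coding in [18]. Our count of approximate fixed points adapts a construction of exponential attractors [7]. The lower bound uses the familiar hypercube of bumps from nonparametric statistics [21].

Section 2 gives the efficiency criteria and the assumptions. Section 3 states the results and the algorithm, and Section 4 contains examples. The proofs are in Section 5.

## 2. Efficiency Criteria

### 2.1. Importance sampling and uniform efficiency

Let $P$ be the law of $f$ on $C(T)$. For a probability measure $\pi$ on $T$, write
$$
F_\theta(x)=\log\int_T e^{\sigma x+\mu}\,d\pi,\qquad A_\theta=\{F_\theta(f)>b\},\qquad w_\theta(b)=P(A_\theta).
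$$
Unless stated otherwise, $\pi$ is Lebesgue measure.

A probability measure $Q$ on $C(T)$ is *admissible* for a class $\mathcal C$ if $P(\cdot\cap A_\theta)\ll Q$ for all $\theta\in\mathcal C$. It may depend on $b$, $P$ and $\mathcal C$, but not on $\theta$. The importance sampling estimator is $L_\theta=dP(\cdot\cap A_\theta)/dQ$. Define
$$
V(b,\mathcal C)=\inf_{Q\text{ admissible}}\ \sup_{\theta\in\mathcal C}\ \frac{E^QL_\theta^2}{w_\theta^2(b)} .
$$
In our setting $|\log w_\theta(b)|\asymp b^2$. Hence a *uniformly polynomially efficient* change of measure, in the sense of [14], exists if and only if $\log V(b,\mathcal C)=O(\log b)$.

### 2.2. Assumptions

Fix $0<\sigma_l<\sigma_u$, $\mu_l<\mu_u$ and $\kappa_H>0$. For $\beta>0$, put $j=\lceil\beta\rceil-1$. We call a function $\beta$-Hölder if its partial derivatives of orders $1,\dots,j$ are bounded by $\kappa_H$, and those of order $j$ are Hölder continuous with exponent $\beta-j$ and constant $\kappa_H$.

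**C1.** The functions $\sigma$ and $\mu$ are Borel, with values in $[\sigma_l,\sigma_u]$ and $[\mu_l,\mu_u]$.

**C2.** The function $\sigma$ is $\beta_1$-Hölder and $\mu$ is $\beta_2$-Hölder.

**C3.** There is $\alpha>0$ such that, uniformly over finite signed measures $\eta$ on $T$,
$$
\operatorname{Var}\Big(\int f\,d\eta\Big)\asymp\int_{\mathbb R^d}|\hat\eta(\xi)|^2(1+|\xi|)^{-d-\alpha}\,d\xi .
$$

Let $\mathcal C(\beta_1,\beta_2)$ be the class of pairs satisfying C1 and C2.

Assumption C3 does not require stationarity. It holds for every stationary field whose spectral density is comparable to $(1+|\xi|)^{-d-\alpha}$. This includes the Matérn field of smoothness $\alpha/2$. The case $d=\alpha=1$ is the Ornstein–Uhlenbeck process used in the experiments of [14].

### 2.3. The obstruction in an example

The following heuristic explains the exponent $1/5$. It is not used in the proofs.

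**Example 1.** Let $f$ be the Ornstein–Uhlenbeck process. On $A_\theta$, the most likely path has a peak whose height and slopes are of order $b$. The integral is therefore carried by an interval of length $1/b$.

Cut this interval into $q$ pieces. A Lipschitz $\sigma$ can have a bump of height $1/(bq)$ on any piece. The bump changes the integrand there by a relative amount $1/q$. This changes the slope of the most likely path by about $b/q^2$, which has Cameron–Martin energy $(b/q^2)^2/(bq)=b/q^5$.

For $q\ll b^{1/5}$, each bump can thus be detected from the conditioned path. Exponentially many (in $q$) patterns of bumps then give nearly disjoint conditional laws, and one sampler must cover them all.

## 3. Uniformly Efficient Estimation

### 3.1. The minimax variance

Define the width $\ell=\ell(b)$ of a peak, and a quantity $\Lambda$, by
$$
\frac1\ell=\begin{cases}\lceil b^{1/\alpha}\rceil,&\alpha<2,\\ \lceil (b\log b)^{1/2}\rceil,&\alpha=2,\\ \lceil b^{1/2}\rceil,&\alpha>2,\end{cases}\qquad\qquad \Lambda=b^2\ell^\alpha .
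$$
For large $b$ we have $\Lambda\le b$. Put
$$
m_0=\Lambda^{\frac d{2d+\alpha}},\qquad m_1=(\Lambda b^2\ell^{2\beta_1})^{\frac d{2d+\alpha+2\beta_1}},\qquad m_2=(\Lambda\ell^{2\beta_2})^{\frac d{2d+\alpha+2\beta_2}},
$$
$$
m(b)=\min\{m_0,\ \max(m_1,m_2)\}.
$$

**Theorem 1.** *Under C3, as $b\to\infty$,*
$$
\log V\big(b,\mathcal C(\beta_1,\beta_2)\big)\asymp m(b)+\log b .
$$

Up to constants, each $m_i$ is a power of $b$ times a nonpositive power of $\log b$. So $m(b)$ is either bounded or at least a positive power of $b$. Reading off the exponents gives the phase boundary.

**Corollary 1.** *Let $\bar\alpha=\min(\alpha,2)$. A uniformly polynomially efficient change of measure for $\mathcal C(\beta_1,\beta_2)$ exists if and only if*
$$
\alpha\ge4,\qquad\text{or}\qquad \beta_1\ge2\bar\alpha-\frac\alpha2\ \text{ and }\ \beta_2\ge\bar\alpha-\frac\alpha2 .\tag{1}
$$

For $\alpha<2$, the condition reads $\beta_1\ge3\alpha/2$ and $\beta_2\ge\alpha/2$.

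A large variance does not by itself imply that many samples are needed [2, 6]. In the present problem they are needed.

**Theorem 2.** *Assume C3 and suppose that (1) fails. There is $c>0$ with the following property. For all large $b$ and every admissible $Q$, there is $\theta\in\mathcal C(\beta_1,\beta_2)$ such that the average $Z_n$ of $n\le e^{cm(b)}$ copies of $L_\theta$ under $Q$ satisfies*
$$
\Pr\big(Z_n\le e^{-cm(b)}w_\theta(b)\big)\ge1-e^{-cm(b)} .
$$
*The copies need not be independent.*

### 3.2. The change of measure

Let $H$ be the reproducing kernel Hilbert space of $f$, with norm $\|\cdot\|$. Let $\phi_t(s)=Ef(s)f(t)$, so that $\|\phi_t\|=1$ and $h(t)=\langle h,\phi_t\rangle$. For a signed measure $\eta$, write
$$
R\eta=\int\phi_t\,\eta(dt),\qquad W(R\eta)=\int f\,d\eta .
$$
The law $P_h$ of $f+h$ has density $\Gamma_h=\exp\{W(h)-\|h\|^2/2\}$ with respect to $P$.

Partition $T$ into cubes of side $\ell$, called *cells*, and let $\mathcal T$ be the set of their centers. Put $k=\lfloor\alpha/2\rfloor+1$ and fix $p\ge kd+\alpha/2+1$. For $\tau\in\mathcal T$, define
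$$
u(t)=1+|t-\tau|/\ell,\qquad X_t=\sqrt b\,(\phi_t-\phi_\tau),
$$
$$
\mathcal K=\Big\{\int X_t\,d\eta:\int(u^p+\|X_t\|)\,d|\eta|\le1\Big\},\qquad
\mathcal K'=\Big\{\int X_t\,d\eta:\int(1+\|X_t\|)\,d|\eta|\le1\Big\}.
$$
Both sets are convex and symmetric, they lie in the unit ball, and $\mathcal K\subset\mathcal K'$.

The algorithm has a resolution $\epsilon\in[1/b,\epsilon_0]\cup\{1\}$, where $\epsilon_0$ is a small constant. For $\epsilon\le\epsilon_0$, a *local cover* of $\mathcal C$ at $\tau$ is a finite set $\Theta_\tau$ of pairs satisfying C1, such that each $(\sigma,\mu)\in\mathcal C$ has some $(\sigma_0,\mu_0)\in\Theta_\tau$ with
$$
b|\sigma-\sigma_0|+|\mu-\mu_0|\le\epsilon u^p\quad\text{on }T.\tag{2}
$$
Put $\mathcal N(\epsilon)=\max_\tau|\Theta_\tau|$. For $\epsilon=1$ no cover is used, and we set $\mathcal N(1)=1$.

Given $\tau$, $(\sigma_0,\mu_0)$ and a number $\rho_0$, define a map $\Psi$ on $H$ by
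$$
e_v=\frac{\phi_\tau+b^{-1/2}v}{\|\phi_\tau+b^{-1/2}v\|},\qquad
G_v\propto I(\epsilon u^p\le1)\,\sigma_0\,e^{\rho_0\sigma_0e_v+\mu_0}\,\pi,\qquad
\Psi(v)=\int X_t\,dG_v .
$$
Here $G_v$ is normalized to a probability measure. We set $\Psi(v)=0$ if either normalization is undefined.

We also use three finite sets supplied by Lemma 3 below, none of which depends on $\mathcal C$. They are a $\delta$-net $\mathcal Z_1$ of $\mathcal K$, a second net $\mathcal Z_2$ of $\mathcal K$, and a $\delta$-net $\mathcal Z_3$ of $\mathcal K'$. The constants $\delta,K_1,K_2,K_3$ are fixed in the proof of Theorem 3.

**Algorithm 1** (all draws from finite sets are uniform).

1. With probability $1/2$, set $h=0$ and go to step 5.
2. Draw $\tau\in\mathcal T$, a power of two $D\in[1,2K_1b^2]$, and an integer $a_0\in[0,K_1b]$.
3. If $\epsilon=1$ or $D>b$, set $\bar v=0$. Otherwise draw $(\sigma_0,\mu_0)\in\Theta_\tau$ and $\rho_0\in\epsilon\mathbb Z\cap[0,K_1b]$. Put $r_j=K_12^{-j}$, and let $J\geq0$ be the first index with $r_J\le4K_2(\epsilon+\sqrt{D/b})$. Starting from $v_0=0$, draw $\zeta_j\in\mathcal Z_1$ and set
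$$v_{j+1}=\Psi(v_j)+2K_2r_j\zeta_j,\qquad 0\le j<J .$$
Then set $\bar v=\Psi(v_J)$.
4. Draw $\zeta\in\mathcal Z_2$ and $\zeta'\in\mathcal Z_3$, and set
$$h=a_0\phi_\tau+a_0b^{-1/2}\big\{\bar v+K_3\big(\epsilon\zeta+\sqrt{D/b}\,\zeta'\big)\big\}.$$
5. Draw $f$ from $P$ and output $f+h$.

The law $Q$ of the output is a finite mixture of the measures $P_h$. Its density $dQ/dP$ is the corresponding mixture of the $\Gamma_h$.

The idea behind step 3 is that the important shifts correspond to approximate fixed points of $\Psi$. The map need not be a contraction, but near those points its increments lie in multiples of the precompact set $\mathcal K$. A bounded number of random bits therefore suffices to halve the distance to any of them. Put
$$U(\epsilon)=1+(\Lambda\epsilon^2)^{d/(2d+\alpha)} .$$

**Theorem 3.** *Assume C3. Let $\pi$ be any probability measure on $T$, let $\mathcal C$ be any class of pairs satisfying C1, and let $\epsilon\in[1/b,\epsilon_0]\cup\{1\}$. For $b\ge b_0$, the measure $Q$ of Algorithm 1 has at most $\mathcal N(\epsilon)b^Ce^{CU(\epsilon)}$ components, and*
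$$
\sup_{\theta\in\mathcal C}\frac{E^QL_\theta^2}{w_\theta^2(b)}\le\mathcal N(\epsilon)^2\,b^C\,e^{CU(\epsilon)} .
$$
*The constants $C,b_0,\epsilon_0$ depend only on $d$, $p$ and the constants in C1 and C3.*

**Remark 1.** For a single pair $\theta$, take $\epsilon=1/b$ and $\Theta_\tau=\{\theta\}$. The relative variance is then polynomial for every $\alpha>0$. The stretched exponential cost in Theorem 1 is thus due entirely to uniformity.

**Remark 2.** Taking $\epsilon=1$ gives $\log V\le C(m_0+\log b)=o(b^2)$ for the class of all pairs satisfying C1. So uniform *weak* efficiency is always attainable.

### 3.3. Discretization

Divide $T$ into $N^d$ congruent cubes, and let $\pi_N$ be the uniform distribution on their centers. Let $w_{\theta,N}(b)$ be the tail probability for $\pi=\pi_N$.

**Theorem 4.** *Assume C3. There are $C$ and $b_0$ such that, for $b\ge b_0$, $\gamma\in(0,1)$ and $N\ge(b/\gamma)^C$,*
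$$
\sup_{\theta\in\mathcal C(\beta_1,\beta_2)}\big|w_{\theta,N}(b)/w_\theta(b)-1\big|\le\gamma .
$$

In the next statement we assign unit cost to arithmetic operations, elementary functions, uniform and normal variates, and evaluations of $\phi_t(s)$, $\sigma(t)$ and $\mu(t)$.

**Corollary 2.** *Assume C3 and (1), and let $b\geq b_0$ and $\gamma,\gamma'\in(0,1)$. There is one weighted sample that yields, for each $\theta\in\mathcal C(\beta_1,\beta_2)$, an estimate $Z$ with $\Pr(|Z/w_\theta(b)-1|>\gamma)\le\gamma'$. Generating the sample and computing an estimate take time polynomial in $b$, $1/\gamma$ and $1/\gamma'$.*

We have not optimized the degree of this polynomial, and we make no claim about performance at moderate $b$.

## 4. Examples

**Example 2.** Take $d=1$ and $\beta_1=\beta_2=\beta$. Table 1 gives the order of $\log V$ according to Theorem 1. For Lipschitz coefficients, polynomial efficiency is possible exactly when $\alpha\le2/3$ or $\alpha\ge4$. Both very rough fields and smooth fields admit it, and the intermediate ones do not.

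| | $\beta=1/2$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|
| $\alpha=1/2$ | $b^{2/7}$ | $\log b$ | $\log b$ |
| $\alpha=1$ (Ornstein–Uhlenbeck) | $b^{1/3}$ | $b^{1/5}$ | $\log b$ |
| $\alpha=3$ (Matérn $3/2$) | $b^{1/10}$ | $b^{1/10}$ | $b^{1/18}$ |
| $\alpha=5$ (Matérn $5/2$) | $\log b$ | $\log b$ | $\log b$ |

*Table 1. The order of $\log V(b,\mathcal C(\beta,\beta))$ for $d=1$.*

**Example 3.** Suppose that $\mathcal C$ satisfies C1 and is a Lipschitz image, in the supremum norm, of a bounded subset of a Euclidean space. The families simulated in [14] are of this kind. One can take $\mathcal N(1/b)\le b^C$, so Theorem 3 gives uniform polynomial efficiency for every $\alpha$.

**Example 4.** If $\pi$ is discrete, $e^{F_\theta(f)}$ is a weighted sum of dependent lognormal variables. The bounds of Theorem 3 do not depend on the number of terms, their weights or their locations in $T$.

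## 5. Proofs of main results

Throughout, $b$ is large, and $c,C$ are positive constants that may change from line to line. They do not depend on $b,\theta,\pi,\tau,\epsilon$ or $D$. We write $\mathrm{KL}$ for relative entropy and $\bar\Phi=1-\Phi$ for the standard normal tail.

We use two standard facts about the supremum $S$ of a bounded, centered Gaussian process [10, Chapter 2]. The first is Gaussian concentration: $Ee^{x(S-ES)}\le e^{x^2s^2/2}$, where $s^2$ is the maximal variance. The second is Dudley's bound: $ES\le C\int_0^\infty\sqrt{\log N(x)}\,dx$, where $N(x)$ is the covering number of the index set in the canonical metric.

Assumption C3 has two immediate consequences. First, let $\|g\|_{\mathrm{Sob}}$ be the $L^2$ Sobolev norm of order $(d+\alpha)/2$ on $\mathbb R^d$. Parseval's identity and the Cauchy–Schwarz inequality give, for smooth compactly supported $g$,
$$
\Big|\int g\,d\eta\Big|\le C\|g\|_{\mathrm{Sob}}\|R\eta\|,\qquad\text{and in particular}\qquad|\eta(T)|\le C\|R\eta\| .\tag{3}
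$$
Second, $\|\phi_s-\phi_t\|^2\asymp\varpi(|s-t|)$, where $\varpi(x)$ equals $x^\alpha$, $x^2\log(e+1/x)$ or $x^2$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Let $\kappa=\min(\alpha,1)$. Then $b\varpi(\ell)\asymp1$, the ratio $\varpi(x)/x^\kappa$ is nondecreasing, and $\varpi(x)/x^2$ is nonincreasing. Hence
$$
c\,u(t)^\kappa\le1+\|X_t\|^2\le Cu(t)^2,\qquad\|\phi_s-\phi_t\|^2\le C|s-t|^\kappa .\tag{4}
$$

**Proof of Theorem 3.** Fix $\theta\in\mathcal C$, and write $w=w_\theta(b)$ and $U=U(\epsilon)$.

*Step 1: the event is a union of half-spaces.* For a probability measure $\nu$ with $\mathrm{KL}(\nu|\pi)<\infty$, put
$$
s(\nu)=\|R(\sigma\nu)\|,\quad e(\nu)=\frac{R(\sigma\nu)}{s(\nu)},\quad\rho(\nu)=\frac{b-\int\mu\,d\nu+\mathrm{KL}(\nu|\pi)}{s(\nu)},\quad y(\nu)=\rho(\nu)e(\nu).
$$
By (3), $c\le s(\nu)\le\sigma_u$. So $\rho_*=\inf_\nu\rho(\nu)$ satisfies $c_1b\le\rho_*\le\rho(\pi)\le Cb$ for a constant $c_1>0$.

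For $x\in C(T)$, let $\nu_x$ be the probability measure proportional to $e^{\sigma x+\mu}\pi$. Then
$$
\mathrm{KL}(\nu|\nu_x)=F_\theta(x)-\int(\sigma x+\mu)\,d\nu+\mathrm{KL}(\nu|\pi).\tag{5}
$$
The left side is nonnegative and vanishes at $\nu=\nu_x$. Therefore
$$
A_\theta=\bigcup_\nu\big\{W(y(\nu))>\|y(\nu)\|^2\big\},\qquad w\ge\bar\Phi(\rho_*)\ge cb^{-1}e^{-\rho_*^2/2}.\tag{6}
$$

Let $A^{(0)}$ be the union of the half-spaces with $\rho(\nu)>K_0b$. Since $W(e(\nu))\le C\sup|f|$, Gaussian concentration lets us fix the constant $K_0$ so that $K_0b\ge2\rho_*$ and
$$
P(A^{(0)})\le e^{-\rho_*^2}\le Cb^2w^2 .\tag{7}
$$
For each remaining $\nu$, define its *level* to be the least $D\in\{1,2,4,\dots\}$ with $b(\rho(\nu)-\rho_*)\le D$. Levels are at most $2K_0b^2$. A measure of level $D$ has $b(\rho(\nu)-\rho_*)\ge(D-1)/2$, and so
$$
\|y(\nu)\|^2\ge\rho_*^2+c_1(D-1).\tag{8}
$$

*Step 2: the algorithm can locate every half-space.* For a probability measure $\nu$, write $\tilde\nu=\sigma\nu/\int\sigma\,d\nu$. The lemmas stated in this section are proved in Section 5.1.

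**Lemma 1.** *Let $\nu$ have level at most $D$, and put $y=y(\nu)$. There is $\tau\in\mathcal T$ such that*
$$
\int e^{c\|X_t\|^2}d\tilde\nu_y\le Ce^{CD/b},\qquad\int\|X_t\|^2d\tilde\nu\le C(1+D/b).\tag{9}
$$
*If $D\le b$, then also*
$$
\int(1+\|X_t\|)\,d|\tilde\nu-\tilde\nu_y|\le C\sqrt{D/b}.\tag{10}
$$

Let $\nu$ have level $D$, and take $\tau$ from Lemma 1. Put $\rho=\rho(\nu)$, $v=\int X_t\,d\tilde\nu$ and $a=\rho/\|R\tilde\nu\|$. Then
$$
y=aR\tilde\nu=a(\phi_\tau+b^{-1/2}v),\qquad e(\nu)=e_v,\qquad\rho\le a\le C\rho .\tag{11}
$$
Fix $K_1\ge K_0$ so that $a\le K_1b$ always, and $\|v\|\le K_1$ when $D\le b$.

**Lemma 2.** *Suppose that $D\le b$, $\epsilon\le\epsilon_0$, $|\rho-\rho_0|\le\epsilon$, and that (2) holds. There is a constant $K_2\ge1$ such that, whenever $\|v'-v\|\le K_1$,*
$$
v-\Psi(v')\in K_2\big\{(\|v-v'\|+\epsilon)\mathcal K+\sqrt{D/b}\,\mathcal K'\big\}.
$$

We claim that, for a suitable constant $K_3$, some choice of the draws in step 3 of the algorithm gives
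$$
v-\bar v\in K_3\big(\epsilon\mathcal K+\sqrt{D/b}\,\mathcal K'\big).\tag{12}
$$
If $D>b$, this follows from the second bound in (9). If $D\le b$ and $\epsilon=1$, write $v=\int X_t\,d\tilde\nu_y+\int X_t\,d(\tilde\nu-\tilde\nu_y)$ and use (4), (9) and (10).

In the remaining case, choose $(\sigma_0,\mu_0)$ and $\rho_0$ as in Lemma 2, and require $\delta\le1/(8K_2)$. We have $\|v-v_0\|\le r_0$. Suppose that $j<J$ and $\|v-v_j\|\le r_j$. By Lemma 2 and the definition of $J$, the vector $v-\Psi(v_j)$ is within $r_j/4$ of $2K_2r_j\mathcal K$. So some $\zeta_j\in\mathcal Z_1$ gives $\|v-v_{j+1}\|\le r_j/2=r_{j+1}$.

By induction, $\|v-v_J\|\le r_J\le4K_2(\epsilon+\sqrt{D/b})$. One more application of Lemma 2, together with $\mathcal K\subset\mathcal K'$, proves (12).

*Step 3: the remaining error is small.* For a nonempty set $Z$ in the range of $R$, define
$$\operatorname{size}(Z)=\sup_{z\in Z}\|z\|^2+E\sup_{z\in Z}W(z).$$
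Note that $\operatorname{size}(Z_1+\dots+Z_j)\le j\sum_i\operatorname{size}(Z_i)$.

**Lemma 3.** *Fix $\delta\in(0,1)$.*

*(a) The set $\mathcal K$ has a $\delta$-net $\mathcal Z_1$ with at most $C_\delta$ points.*

*(b) There are a set $\mathcal Z_2$ with at most $b^Ce^{CU}$ points and sets $Z_\zeta$ such that $\mathcal K\subset\bigcup_{\zeta\in\mathcal Z_2}(\zeta+Z_\zeta)$ and $\operatorname{size}(\sqrt b\,\epsilon Z_\zeta)\le CU$.*

*(c) The set $\mathcal K'$ has a $\delta$-net $\mathcal Z_3$ with at most $b^{C_\delta}$ points, and $E\sup_{\mathcal K'}W\le C\sqrt{\log b}$.*

Call a sequence of draws in steps 2–4 an *outcome*. Since $J\le C\log b$, Lemma 3 gives a number $S\le\mathcal N(\epsilon)b^Ce^{CU}$ such that each outcome has probability at least $1/S$. In particular, there are at most $S$ outcomes.

By (12), $v-\bar v=K_3(\epsilon z+\sqrt{D/b}\,z')$ with $z\in\mathcal K$ and $z'\in\mathcal K'$. Choose $a_0=\lfloor a\rfloor$, and choose $\zeta,\zeta'$ with $z\in\zeta+Z_\zeta$ and $\|z'-\zeta'\|\le\delta$. This assigns an outcome to $\nu$. By (11), its shift $h$ satisfies
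$$
y-h=(a-a_0)R\tilde\nu+\frac{K_3a_0}b\big\{\sqrt b\,\epsilon(z-\zeta)+\sqrt D\,(z'-\zeta')\big\}.
$$
Index the outcomes by $i\ge1$, with shifts $h_i$ and levels $D_i$. Let $Y_i$ be the set of $y(\nu)$ with $\nu$ assigned to $i$, and discard the empty sets. Then
$$
\operatorname{size}(Y_i-h_i)\le C\big(1+U+\delta^2D_i+\sqrt{D_i\log b}\big)\le\frac{c_1D_i}4+C(U+\log b).\tag{13}
$$
The first constant $C$ does not depend on $\delta$, and we fix $\delta$ small enough for the second inequality to hold.

*Step 4: the second moment.* Let $A^{(i)}=\bigcup_{y\in Y_i}\{W(y)>\|y\|^2\}$. These open sets, together with $A^{(0)}$, cover $A_\theta$. The indicator of $\{W(y)>\|y\|^2\}$ is at most $e^{-\|y\|^2}\Gamma_y^2$. By the Cameron–Martin formula and Gaussian concentration,
$$
E\Big[\sup_{y\in Y_i}\frac{\Gamma_y^2}{\Gamma_{h_i}}\Big]=E\sup_{z\in Y_i-h_i}e^{2W(z)-\|z\|^2}\le e^{2\operatorname{size}(Y_i-h_i)} .
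$$
Combining this with (6), (8) and (13) gives
$$
E\big[\Gamma_{h_i}^{-1};A^{(i)}\big]\le b^Ce^{CU}e^{-c_1D_i/2}\,w^2 .\tag{14}
$$
Finally, $dP/dQ\le2$, and $dP/dQ\le S/\Gamma_{h_i}$ for every $i$. By (7) and (14),
$$
E^QL_\theta^2=E\Big[\frac{dP}{dQ};A_\theta\Big]\le2P(A^{(0)})+S\sum_{i\ge1}E\big[\Gamma_{h_i}^{-1};A^{(i)}\big]\le S^2b^Ce^{CU}w^2 .\qquad\square
$$

**Proof of Theorem 2.** Write $m=m(b)$. Since (1) fails, $b^c\le m\le\sqrt b$.

*Step 1: a family of models.* Let $c_*$ be a small constant, and put
$$q=\lfloor(c_*m)^{1/d}\rfloor,\qquad M=q^d,\qquad\lambda=\ell/q .$$
Divide every cell into $M$ cubes of side $\lambda$, numbered in the same way in each cell. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|\le1$. For $\omega\in\{0,1\}^M$, let $g_\omega$ equal $\omega_j$ times the translated and dilated copy of $\psi$ on the $j$th cube of every cell. The pattern is repeated in all cells, so we will not need to know where the peak occurs.

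The Varshamov–Gilbert bound [21, Lemma 2.9] gives $\Omega\subset\{0,1\}^M$ with $|\Omega|\ge2^{M/8}$ and pairwise Hamming distances at least $M/8$. Let $\bar\sigma,\bar\mu$ be the midpoints of the intervals in C1. For $\omega\in\Omega$, set
$$
\theta_\omega=\begin{cases}(\bar\sigma+\varsigma g_\omega/b,\ \bar\mu)\ \text{ with }\varsigma=c_2\min(1,b\lambda^{\beta_1}),&\text{if }m_1\ge m_2,\\[2pt](\bar\sigma,\ \bar\mu+\varsigma g_\omega)\ \text{ with }\varsigma=c_2\lambda^{\beta_2},&\text{if }m_1<m_2 .\end{cases}
$$
For a small constant $c_2\le1$ that does not depend on $c_*$, all these pairs belong to $\mathcal C(\beta_1,\beta_2)$.

The ratio $b^2\varsigma^2\lambda^\alpha/M^2$ equals
$$c_2^2\min\big\{(m_0/M)^{(2d+\alpha)/d},\,(m_1/M)^{(2d+\alpha+2\beta_1)/d}\big\}$$
in the first case, and $c_2^2(m_2/M)^{(2d+\alpha+2\beta_2)/d}$ in the second. In both cases,
$$
b\varsigma\lambda^{\alpha/2}\ge(c_2/c_*)M .\tag{15}
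$$

**Lemma 4.** *Let $\omega\ne\omega'$ belong to $\Omega$, and let $1\le D\le b$. Let $y=y(\nu)$ and $y'=y(\nu')$ come from measures of level at most $D$ in the models $\theta_\omega$ and $\theta_{\omega'}$, respectively. Then*
$$\|y-y'\|+\sqrt D\ge c\,b\varsigma\lambda^{\alpha/2}M^{-1/2},$$
*where $c$ does not depend on $c_*$.*

*Step 2: the conditional laws are nearly disjoint.* Apply the proof of Theorem 3 to the class $\{\theta_\omega\}$ with $\epsilon=1/b$. Then $U\le2$, and there are at most $b^C$ outcomes.

Let $\mathcal H_\omega$ be the set of shifts $h_i$ with $Y_i\ne\emptyset$ and $D_i\le M$. By (13), each of them is within $C\sqrt M$ of some $y(\nu)$ with $\nu$ of level at most $M$. By Lemma 4 and (15), we can fix $c_*$ so small that
$$\|h-h'\|\ge4\sqrt M\qquad\text{for }h\in\mathcal H_\omega,\ h'\in\mathcal H_{\omega'},\ \omega\ne\omega' .$$
Define the disjoint events
$$
B_\omega=\Big\{\max_{h\in\mathcal H_\omega}\Gamma_h>\max_{\omega'\ne\omega}\ \max_{h'\in\mathcal H_{\omega'}}\Gamma_{h'}\Big\}.
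$$
We have $P_h(\Gamma_{h'}\ge\Gamma_h)=\bar\Phi(\|h-h'\|/2)\le e^{-2M}$. A union bound gives $P_h(B_\omega^c)\le b^Ce^{-M}$ for $h\in\mathcal H_\omega$.

By the Cauchy–Schwarz inequality and (14),
$$
P(A^{(i)}\setminus B_\omega)\le E\big[\Gamma_{h_i}^{-1};A^{(i)}\big]^{1/2}P_{h_i}(B_\omega^c)^{1/2}\le b^Ce^{-c_1D_i/4}P_{h_i}(B_\omega^c)^{1/2}\,w_{\theta_\omega}(b).
$$
This is at most $b^Ce^{-cM}w_{\theta_\omega}(b)$, both when $D_i\le M$ and when $D_i>M$. We sum over $i$ and add (7), recalling that $M\asymp m\ge b^c$ and $w_{\theta_\omega}(b)\le e^{-cb^2}$. For some constant $c_3>0$ we obtain
$$
P(A_{\theta_\omega}\setminus B_\omega)\le e^{-c_3m}w_{\theta_\omega}(b)\quad\text{for all }\omega\in\Omega,\qquad|\Omega|\ge e^{c_3m}.\tag{16}
$$

*Step 3: conclusion.* Given $Q$, choose $\omega$ with $Q(B_\omega)\le e^{-c_3m}$, and let $\theta=\theta_\omega$. The probability that one of the $n$ samples lies in $B_\omega$ is at most $ne^{-c_3m}$.

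If none does, $Z_n$ equals the sample average of $L_\theta I(B_\omega^c)$. By (16), that average has mean at most $e^{-c_3m}w_\theta(b)$. Markov's inequality proves the theorem with $c=c_3/3$. $\square$

**Proof of Theorem 1.** We use two more lemmas.

**Lemma 5.** *If $p\ge\max(\beta_1,\beta_2)+1$ and $1/b\le\epsilon\le\epsilon_0$, then $\mathcal C(\beta_1,\beta_2)$ has local covers with*
$$\log\mathcal N(\epsilon)\le C\big\{\log b+(b\ell^{\beta_1}/\epsilon)^{d/\beta_1}+(\ell^{\beta_2}/\epsilon)^{d/\beta_2}\big\}.$$

**Lemma 6.** *Under C1 and C3, $|\log w_\theta(x)-\log w_\theta(b)|\le Cb|x-b|$ whenever $|x-b|\le1$.*

*Upper bound.* Let $\bar m=\max(1,m_1,m_2)$, and define $\epsilon$ by $\Lambda\epsilon^2=\bar m^{(2d+\alpha)/d}$.

If $\epsilon>\epsilon_0$, then $m_0\le C\bar m$. Theorem 3 with resolution $1$ gives $\log V\le C(m_0+\log b)\le C(m(b)+\log b)$.

Otherwise $b^{-1/2}\le\epsilon\le\epsilon_0$ and $\bar m\le m_0$, so that $\bar m\le1+m(b)$. The definitions of $m_1$ and $m_2$ give
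$$b\ell^{\beta_1}/\epsilon\le\bar m^{\beta_1/d},\qquad\ell^{\beta_2}/\epsilon\le\bar m^{\beta_2/d}.$$
Since $U(\epsilon)=1+\bar m$, Lemma 5 and Theorem 3 give the same bound.

*Lower bound.* For any event $B$, the Cauchy–Schwarz inequality gives
$$P(A_\theta\cap B)^2\le Q(B)\,E^QL_\theta^2 .\tag{17}$$
If (1) fails, (16) and (17) give $V\ge e^{c_3m(b)}/4$. If (1) holds, $m(b)$ is bounded. It therefore remains to show that $V\ge cb^2$.

Take $\mu=\bar\mu$ and $\sigma$ constant. Then $\log w_\theta(b)\sim-b^2/(2\sigma^2)$. The upper estimate follows from Gaussian concentration, and the lower one from (6) with $\nu$ uniform on a cell. By Lemma 6, $P(F_\theta(f)=b)=0$, so $w_\theta(b)$ is continuous in $\sigma$.

We can therefore choose at least $cb^2$ such models $\theta_1,\theta_2,\dots$ with $w_{\theta_{j+1}}(b)=w_{\theta_j}(b)/4$. The events $B_j=A_{\theta_j}\setminus\bigcup_{i>j}A_{\theta_i}$ are disjoint, and $P(B_j)\ge\frac23w_{\theta_j}(b)$. One of them has $Q(B_j)\le Cb^{-2}$, and (17) finishes the proof. $\square$

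**Proof of Theorem 4.** Let $\kappa'=\min(\kappa,\beta_1,\beta_2)/3$. Let $\|f\|_*$ be the Hölder norm of order $\kappa'$, including the supremum norm. It is finite by (4) and Kolmogorov's criterion, so it has a Gaussian tail.

Since $w_\theta(b)\ge e^{-Cb^2}$, we have $\|f\|_*\le C(b+\sqrt{\log(1/\gamma)})$ outside an event of probability at most $\gamma w_\theta(b)/2$. Replacing $\pi$ by $\pi_N$ changes $F_\theta(f)$ by at most $CN^{-\kappa'}(1+\|f\|_*)$. For the stated $N$, this change is at most $c\gamma/b$ off the exceptional event, with $c$ as small as we wish. Thus
$$w_\theta(b+c\gamma/b)-\tfrac\gamma2w_\theta(b)\le w_{\theta,N}(b)\le w_\theta(b-c\gamma/b)+\tfrac\gamma2w_\theta(b).$$
Lemma 6 completes the proof. $\square$

**Proof of Corollary 2.** Choose $N$ by Theorem 4 for accuracy $\gamma/3$. Run Algorithm 1 with $\pi=\pi_N$ and with the resolution chosen in the proof of Theorem 1. Under (1), $U(\epsilon)$ is bounded and $\mathcal N(\epsilon)\le b^C$. So both the number of components and the relative second moment are at most $b^C$.

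In this regime, the proofs of Lemmas 3 and 5 list the nets and local covers in polynomial time. Every shift has the form $R\eta$, with $\eta$ supported on polynomially many points. Hence $L_\theta$ can be computed from a Gaussian vector of polynomial dimension. By Chebyshev's inequality, $b^C/(\gamma^2\gamma')$ samples suffice. $\square$

### 5.1. Proofs of supporting lemmas

**Proof of Lemma 1.** Write $\rho,e$ for $\rho(\nu),e(\nu)$, and use primes for the quantities attached to another measure $\nu'$. By (5),
$$\mathrm{KL}(\nu'|\nu_y)=F_\theta(y)-b+s'\rho'-s'\rho\langle e,e'\rangle .$$
Taking $\nu'=\nu$ gives $F_\theta(y)-b=\mathrm{KL}(\nu|\nu_y)$. Since $\rho'\ge\rho_*\ge\rho-D/b$, we conclude that for every $\nu'$,
$$
\mathrm{KL}(\nu|\nu_y)+\tfrac12\rho s'\|e-e'\|^2\le\mathrm{KL}(\nu'|\nu_y)+\sigma_uD/b .\tag{18}
$$
The choice $\nu'=\nu_y$ gives $\mathrm{KL}(\nu|\nu_y)\le\sigma_uD/b$.

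Next, let $I$ be a cell with center $t_I$ and $\nu_y(I)>0$, and take $\nu'=\nu_y(\cdot\,|I)$. Then $\mathrm{KL}(\nu'|\nu_y)=-\log\nu_y(I)$. Also $\|e'-\phi_{t_I}\|\le Cb^{-1/2}$, because $\|\phi_t-\phi_{t_I}\|\le Cb^{-1/2}$ on $I$. So (18) gives
$$\nu_y(I)\le C\exp\{\sigma_uD/b-cb\|e-\phi_{t_I}\|^2\}.$$
Choose $\tau\in\mathcal T$ to minimize $\|e-\phi_\tau\|$. Then $\|\phi_{t_I}-\phi_\tau\|\le2\|e-\phi_{t_I}\|$, and therefore
$$\nu_y(I)\le C\exp\{\sigma_uD/b-c\|X_{t_I}\|^2\}.$$
On $I$ we have $\|X_t\|^2\le2\|X_{t_I}\|^2+C$. By (4), $\sum_Ie^{-c\|X_{t_I}\|^2}$ is bounded for every fixed $c>0$. With a smaller $c$, it follows that $\int e^{c\|X_t\|^2}d\nu_y\le Ce^{CD/b}$. The entropy inequality then gives
$$c\int\|X_t\|^2d\nu\le\mathrm{KL}(\nu|\nu_y)+\log\int e^{c\|X_t\|^2}d\nu_y\le C(1+D/b).$$
Since $\sigma$ is bounded above and below, (9) follows.

The squared $L^2$ distance between the square roots of two densities is at most their relative entropy. So, for $D\le b$, the Cauchy–Schwarz inequality gives
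$$
\int(1+\|X_t\|)\,d|\nu-\nu_y|\le\Big\{2\,\mathrm{KL}(\nu|\nu_y)\int(1+\|X_t\|)^2d(\nu+\nu_y)\Big\}^{1/2}\le C\sqrt{D/b}.
$$
Finally, $|\tilde\nu-\tilde\nu_y|\le C|\nu-\nu_y|+C|\nu-\nu_y|(T)\,\nu_y$, which gives (10). $\square$

**Proof of Lemma 2.** Put $x=\epsilon+\|v-v'\|$ and $T_\epsilon=\{\epsilon u^p\le1\}$. We have $G_{v'}\propto I(T_\epsilon)e^g\tilde\nu_y$, where
$$
g=\log(\sigma_0/\sigma)+(\mu_0-\mu)+(\rho_0\sigma_0-\rho\sigma)e_{v'}+\rho\sigma(e_{v'}-e_v).
$$
The first three terms are bounded by $C\epsilon u^p$.

For the last term, note that $e_v$ and $e_{v'}$ are unit vectors within $Cb^{-1/2}$ of $\phi_\tau$. Their difference has norm at most $Cb^{-1/2}\|v-v'\|$ and is orthogonal to their sum. Hence
$$
|e_{v'}(t)-e_v(t)|=\big|\big\langle e_{v'}-e_v,\ \phi_t-\tfrac12(e_v+e_{v'})\big\rangle\big|\le Cb^{-1}\|v-v'\|(1+\|X_t\|).
$$
Thus $|g|\le Cxu^p$ on $T$, and $|g|\le C(1+\|X_t\|)$ on $T_\epsilon$. Outside $T_\epsilon$ we have $1\le xu^p$. So, on all of $T$,
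$$|I(T_\epsilon)e^g-1|\le Cxu^pe^{C\|X_t\|}.\tag{19}$$

By (4) and (9), the integral of $u^{2p}e^{C\|X_t\|}$ against $\tilde\nu_y$ is bounded. If $\epsilon_0$ is small, Markov's inequality shows that $T_\epsilon\cap\{\|X_t\|\le C\}$ has $\tilde\nu_y$-mass at least $1/2$. The normalizing constant $\int_{T_\epsilon}e^gd\tilde\nu_y$ is therefore at least $c$. By (19), it differs from $1$ by at most $Cx$. Using (19) again,
$$\int(u^p+\|X_t\|)\,d|G_{v'}-\tilde\nu_y|\le Cx .$$
Now write
$$v-\Psi(v')=\int X_t\,d(\tilde\nu_y-G_{v'})+\int X_t\,d(\tilde\nu-\tilde\nu_y).$$
The first term lies in $Cx\mathcal K$. By (10), the second lies in $C\sqrt{D/b}\,\mathcal K'$. $\square$

**Proof of Lemma 3.** Entropy bounds of this type for convex hulls are known [3, 20]. We give a direct construction with the uniformity we need.

We use Maurey's sampling argument. Let $z_1,\dots,z_n$ have norm at most $1$. Each point of their absolutely convex hull is the mean of a random element of $\{0,\pm z_1,\dots,\pm z_n\}$. By a variance computation, it is within $q^{-1/2}$ of an average of $q$ such elements. The logarithm of the number of these averages is at most
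$$
\log\binom{2n+q}q\le\min\big\{q\log(e+2en/q),\ 2n\log(e+eq/(2n))\big\}.\tag{20}
$$

*Part (c).* The set $\mathcal K'$ lies in the closed absolutely convex hull of the vectors $X_t/(1+\|X_t\|)$. By (4), a regular grid in $T$ gives an $x$-net of these vectors with at most $(b/x)^C$ points, for $x\le1$. Dudley's bound gives the estimate of the expected supremum. Maurey's argument, with $x=\delta/2$ and $q=\lceil4/\delta^2\rceil$, gives $\mathcal Z_3$.

*One cube.* Call a signed measure *balanced* if it annihilates all polynomials of degree less than $k$ in each variable. If $\eta$ is balanced and supported in a cube of side $s$, Taylor's formula gives $|\hat\eta(\xi)|\le C|\eta|(T)\min\{1,(s|\xi|)^k\}$. Since $2k>\alpha$, C3 implies
$$\|R\eta\|\le Cs^{\alpha/2}|\eta|(T).\tag{21}$$
For a cube $I\subset T$ of side $s$, let $\mathcal B_I$ consist of the vectors $s^{-\alpha/2}R\eta$ with $\eta$ balanced, supported in $I$, and of total variation at most $1$. Writing $N(\cdot,x)$ for covering numbers in $H$, we claim that
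$$\log N(\mathcal B_I,x)\le Cx^{-2d/(d+\alpha)},\qquad x>0.\tag{22}$$

Give each cube $I'$ a tensor grid of $k^d$ interior nodes, always in the same relative position. Let $\Pi_{I'}\eta$ be the measure that gives each node the $\eta$-integral of its Lagrange polynomial. Then $\eta-\Pi_{I'}\eta$ is balanced, and $\Pi_{I'}\Pi_{I''}=\Pi_{I'}$ for any cubes $I',I''$.

For $\eta$ as in the definition of $\mathcal B_I$, let $\eta_j=\sum_{I'}\Pi_{I'}(\eta|_{I'})$, where the sum runs over the dyadic partition of $I$ of generation $j$. Then $\eta_0=0$, and $R\eta_j\to R\eta$ by (21). Moreover,
$$\eta_{j+1}-\eta_j=\sum_{I'}\ \sum_{I''\text{ child of }I'}(1-\Pi_{I'})\Pi_{I''}(\eta|_{I''}).$$
This is a combination of the $n_j=k^d2^{(j+1)d}$ fixed measures obtained by applying $1-\Pi_{I'}$ to a unit mass at a node of a child of $I'$. The absolute values of the coefficients sum to at most $C$. By (21), $s^{-\alpha/2}R(\eta_{j+1}-\eta_j)$ lies in $C2^{-j\alpha/2}$ times the absolutely convex hull of $n_j$ fixed vectors of norm at most $1$.

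Fix an integer $j_0\ge0$, and put $q_j=2^{j_0d+(j_0-j)\alpha+|j_0-j|\alpha/2}$. At generation $j$, use averages of $\lceil q_j\rceil$ terms if $q_j\ge1$, and use the single point $0$ otherwise. The total error is at most
$$C\sum_j2^{-j\alpha/2}q_j^{-1/2}\le C2^{-j_0(d+\alpha)/2}.$$
By (20), the logarithm of the number of points is at most
$$C\sum_{j\le j_0}2^{jd}(1+j_0-j)+C\sum_{j>j_0}2^{j_0d-(j-j_0)\alpha/2}(1+j-j_0)\le C2^{j_0d}.$$
Since $\mathcal B_I$ is bounded, this proves (22).

*The set $\mathcal K$.* Let $\Pi$ be the interpolation operator of the cell centered at $\tau$. Its Lagrange polynomials are bounded by $Cu^{kd}$ on $T$. Let $S_i=\{t\in T:2^i\le u(t)<2^{i+1}\}$. Choose a cube $I_i\subset T$ of side at most $C2^i\ell$ that contains $S_i$ and that cell. For $\eta$ as in the definition of $\mathcal K$, write
$$\eta=\Pi\eta+\sum_{i\ge0}(1-\Pi)(\eta|_{S_i}).$$
The $i$th summand is balanced, is supported in $I_i$, and has total variation at most $C2^{i(kd-p)}$. By the choice of $p$,
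$$
\mathcal K\subset\mathcal K_0+\sqrt{b\ell^\alpha}\,\mathcal K_1,\qquad\mathcal K_1=C\sum_i2^{-i}\mathcal B_{I_i},\tag{23}
$$
where $\mathcal K_0$ is the absolutely convex hull of $k^d$ vectors of norm at most $C$. Covering $\mathcal B_{I_i}$ at radius $cx2^{i/2}$ shows that $\mathcal K_1$ also satisfies (22). Since $b\ell^\alpha\le1$, part (a) follows.

*Part (b).* By (23), $\sqrt b\,\epsilon\mathcal K\subset\sqrt b\,\epsilon\mathcal K_0+\sqrt\Lambda\,\epsilon\mathcal K_1$. The first set has bounded dimension, so it splits into $b^C$ pieces of radius $1$. After centering, each has size at most $C$.

We have $(\Lambda\epsilon^2/U)^{d/(d+\alpha)}\le U$. By (22), the second set therefore splits into $e^{CU}$ pieces of radius $\sqrt U$. By Dudley's bound, the expected supremum of $W$ on each piece is at most
$$C\int_0^{2\sqrt U}(\sqrt\Lambda\,\epsilon/x)^{d/(d+\alpha)}dx\le CU .$$
Adding the two coverings and dividing by $\sqrt b\,\epsilon$ proves (b). $\square$

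**Proof of Lemma 4.** Put $\Delta=\|y-y'\|+\sqrt D\ge1$. Since $b\lambda^\alpha\le1$ and $\varsigma\le1$, we may assume that $\Delta\le\sqrt b$. Let $G=\tilde\nu_y$, and let $G'$ be the corresponding measure for $y'$ in the model $\theta_{\omega'}=(\sigma',\mu')$. We take $\tau$, $u$ and $X_t$ from Lemma 1 for $\nu$.

*The two measures are close in $H$.* By (11), $y-y'=R(a\tilde\nu-a'\tilde\nu')$, where each tilde refers to its own model. So (3) gives $|a-a'|\le C\Delta$, and hence $\|R(\tilde\nu-\tilde\nu')\|\le C\Delta/b$. By (10), $\|R(\tilde\nu-G)\|\le C\sqrt D/b$, and the same holds for the primed measures. Therefore
$$\|R(G-G')\|\le C\Delta/b .\tag{24}$$

*Their densities differ by the bumps.* Since $\|e(\nu)-\phi_\tau\|\le Cb^{-1/2}$,
$$y(t)=\rho-\tfrac12\rho\|e(\nu)-\phi_t\|^2=\rho+O(1+\|X_t\|^2).\tag{25}$$
Let $\chi=g_{\omega'}-g_\omega$. Put $\varsigma'=\varsigma\rho/b$ if the bumps are in $\sigma$, and $\varsigma'=\varsigma$ if they are in $\mu$. Then $\varsigma'\asymp\varsigma$, and $G'\propto e^{\varsigma'\chi+g}G$ with
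$$
g=\log(\sigma'/\sigma)+(\sigma'-\sigma)(y-\rho)+(\sigma'-\bar\sigma)(y'-y)+\bar\sigma b^{-1/2}\langle y'-y,X_t\rangle .
$$
Both $\sigma$ and $\sigma'$ are within $1/b$ of $\bar\sigma$, and $\|X_t\|\le2\sqrt b$. With (25), this gives $|g|\le C\Delta b^{-1/2}(1+\|X_t\|)$.

For $0\le s\le\varsigma'$, let $G^s\propto e^{s\chi}G$. These probability measures are comparable to $G$ up to constant factors. By (9) and the inequality $|e^g-1|\le|g|e^{|g|}$, arguing as in the proof of Lemma 2,
$$|G'-G^{\varsigma'}|(T)\le C\Delta b^{-1/2}.\tag{26}$$

*A test function detects the bumps.* By (4) and (9), there is a constant $K\ge1+\sqrt d$ with $G(u\le K)\ge1/2$. This set has volume at most $C\ell^d$. By (25), the Lebesgue density of $G$ varies on it by at most a constant factor. The density is therefore at least $c\ell^{-d}$ on the cell $I$ centered at $\tau$.

We have $\int_I\chi=0$, and $\chi$ has at least $M/8$ bumps in $I$. It follows that
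$$\operatorname{Var}_{G^s}(\chi)\ge c\ell^{-d}\int_I\chi^2\ge c .$$
Let $\chi_0$ be the sum of the bumps of $\chi$ in the cells whose centers satisfy $u\le K'$. If the constant $K'$ is large enough, (4) and (9) give $\operatorname{Cov}_{G^s}(\chi_0,\chi)\ge c$ for all $s\in[0,\varsigma']$. Hence
$$\int\chi_0\,d(G^{\varsigma'}-G)=\int_0^{\varsigma'}\operatorname{Cov}_{G^s}(\chi_0,\chi)\,ds\ge c\varsigma .$$

The function $\chi_0$ consists of at most $CM$ disjoint bumps of width $\lambda$. Its Sobolev norm of integer order $j$ is at most $C(M\lambda^d)^{1/2}\lambda^{-j}$. By interpolation, $\|\chi_0\|_{\mathrm{Sob}}\le CM^{1/2}\lambda^{-\alpha/2}$. Now (3), (24) and (26) give
$$c\varsigma\le CM^{1/2}\lambda^{-\alpha/2}\Delta/b+C\Delta b^{-1/2}\le CM^{1/2}\lambda^{-\alpha/2}\Delta/b ,$$
where the last step uses $b\lambda^\alpha\le1$. $\square$

**Proof of Lemma 5.** Let $g$ be bounded and $\beta$-Hölder. We approximate it within $xu^p$, where $x=\epsilon/(2b)$ for $g=\sigma$ and $x=\epsilon/2$ for $g=\mu$.

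Round the coefficients of the Taylor polynomial of $g$ at $\tau$, of degree $\lceil\beta\rceil-1$, to multiples of $cx$. This gives at most $b^C$ possibilities and an error of at most $x/2$.

Take $S_i$ and $I_i$ from the proof of Lemma 3. After $I_i$ is rescaled to the unit cube, the Taylor remainder has Hölder norm of order $\beta$ at most $C(2^i\ell)^\beta$. By the Kolmogorov–Tikhomirov bound [22, Theorem 2.7.1], the unit Hölder ball has an $x'$-net in the supremum norm of log-cardinality at most $C(x')^{-d/\beta}$. The net can be taken to consist of piecewise polynomials.

Approximating the remainder within $x2^{ip}/2$ on $S_i$ thus contributes at most $C(2^{-i}\ell^\beta/x)^{d/\beta}$ to the log-cardinality. We sum over $i$, paste the approximations together, and truncate them to the intervals in C1. $\square$

**Proof of Lemma 6.** Ehrhard's inequality [8] states that $\Phi^{-1}(P(\cdot))$ is concave under Minkowski convex combinations of convex sets. Since $F_\theta$ is convex, the function $z(x)=\Phi^{-1}(P(F_\theta(f)\le x))$ is concave. It is also nondecreasing.

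There is a constant $x_0$ with $z(x_0)\ge0$, and (6) gives $z(b+1)\le Cb$. By concavity, $z$ is $C$-Lipschitz on $[b-1,b+1]$. Finally, $w_\theta(x)=\bar\Phi(z(x))$, and $|(\log\bar\Phi)'(z)|\le1+z$ for $z\ge0$. $\square$
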